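# The Exact Price of an Omnibus Test of Goodness-of-fit for Conditional Distributions

Claude

*Autonomous unpublished manuscript*

**Key-words:** Conditional distribution function, Cramér–von Mises statistic, Goodness-of-fit test, Minimax power, Vapnik–Chervonenkis class.

## Abstract

We determine how many more observations are needed to test a whole conditional distribution than to test one of its features. At each value of the covariate, departure from the model is measured by a supremum over a class $\mathcal G$ of functions, which is only required to be bounded in $L^2$. The design density is bounded above and below, and the alternatives have bounded likelihood ratios. For the integrated distance smoothed at a vanishing bandwidth, we find the exact limit of the maximin power and a test that attains it. The sample size required is proportional to
$$\kappa(\mathcal G)=\sup\Big(\sum_j\lambda_j^{2/3}\Big)^{3/2},$$
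where the supremum is over the spectra of all Cramér–von Mises statistics built on $\mathcal G$. Relative to the most demanding directional test that it replaces, the omnibus test needs about 4% more observations in Cramér–von Mises distance, and between 2.76 and 3.35 times as many in Kolmogorov distance. Over Hölder classes, the omnibus and directional minimax rates coincide if and only if $\kappa(\mathcal G)<\infty$. This holds for distribution functions in every dimension. It fails for half-spaces in dimension two or more when the null law has a density bounded below on a ball, and we find the exact rates in that case.

## 1. Introduction

A regression model such as
$$Y=m_\vartheta(X)+\sigma_\vartheta(X)\varepsilon,\qquad \varepsilon\sim N(0,1)\ \text{independent of }X,\tag{1.1}$$
makes assertions about the mean, the variance, the shape of the error and its independence from $X$. Together they specify the conditional distribution function (*cdf*) of $Y$ given $X$. A *directional* goodness-of-fit test examines one feature of this distribution. An *omnibus* test examines all of it.

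Ducharme and Ferrigno (2012) built an omnibus test by integrating over $x$ the Cramér–von Mises distance between a local polynomial estimator and the model. In their simulations it did about as well as tests aimed at the mean alone, which they found surprising. This raises three questions. What is the smallest premium that an omnibus test can pay? Which test pays it? For which distances is the premium finite?

We answer these questions for any distance of the form $\sup_{g\in\mathcal G}|\int g\,d(P-P_0)|$, with $\mathcal G$ bounded in $L^2(P_0)$. We assume bounded likelihood ratios and a design density bounded above and below. The answers involve a single number $\kappa(\mathcal G)$, which reduces to the variance of $g$ when $\mathcal G=\{g\}$.

The main result, Theorem 4.1, concerns the smoothed distance that a kernel statistic estimates. It shows that the sample size needed for a given power is asymptotically *exactly* proportional to $\kappa(\mathcal G)$. Theorem 6.1 shows that the same number governs the unsmoothed distance over Hölder classes, up to factors free of $\mathcal G$.

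The premium can be infinite for familiar distances. Without covariates, every Vapnik–Chervonenkis (VC) class of events can be tested at rate $n^{-1/2}$. With $d$ covariates, smoothness $s$ and a response in $\mathbb R^q$, orthants keep the directional rate $n^{-2s/(4s+d)}$, but half-spaces do not. For a Gaussian null law, for instance, Theorem 6.2 gives the rates
$$\Big(\frac{\log^{3/2}n}{n}\Big)^{\frac{2s}{4s+d}}\quad(q=2),\qquad\qquad \min\Big\{n^{-\frac{s}{2s+d-d/q}},\ n^{-\frac{2s}{(q+2)s+d}}\Big\}\quad(q\ge3).$$

Many consistent tests of conditional distributions are available; see Andrews (1997), Zheng (2000), Jitkrittum *et al.* (2020), Delgado and Vainora (2022) and Matteucci and Kalinke (2026). Minimax theory for the directional problem is in Guerre and Lavergne (2002), Ingster and Suslina (2003) and Ingster and Sapatinas (2009). The closest precedent for Theorem 4.1 is Ermakov (2003). He showed that kernel tests for a scalar signal in white noise are asymptotically minimax for their own smoothed $L^2$ distance. Our distances are in general not quadratic, so the optimal statistic is not an estimate of the distance.

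For problems without covariates, Janssen (2000) showed that a test has appreciable local power in only finitely many directions, and Bun *et al.* (2026) relate testing against a class $\mathcal G$ to its Rademacher complexity. The exponent $2/3$ appears in the work of Valiant and Valiant (2017) on multinomial testing, and $\kappa$ may be seen as an operator version of their functional.

Section 2 defines $\kappa$ and evaluates it for the classical distances. Section 3 introduces the test and Section 4 establishes its optimality. Section 5 allows for estimated parameters. Section 6 treats Hölder alternatives and multivariate responses. The proofs are gathered in Section 7.

## 2. The cost of a distance

We work with residuals $U_i$ which, under the null hypothesis $H_0$, have a known law $\nu$ conditionally on $X_i$. For a continuous conditional *cdf* $F_0$, one may take $U_i=F_0(Y_i\mid X_i)$ and $\nu$ uniform. For a multivariate location-scale model, one may take the standardized error vector. In general, $U_i$ lies in a standard Borel space. The pairs $W_i=(X_i,U_i)$, $i=1,\dots,n$, are independent and identically distributed (*iid*).

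The following assumptions hold throughout.

*Assumption X:* $X$ has a density $f$ on $[0,1]^d$ with $\delta\le f\le\Delta$, for fixed $0<\delta\le1\le\Delta$.

*Assumption R:* Given $X=x$, $U$ has a $\nu$-density $1+r(x,\cdot)\le\Lambda$, for a fixed $\Lambda\ge2$.

*Assumption G:* $\mathcal G$ is a bounded subset of $L^2(\nu)$ that contains a nonconstant function.

Let $\mathcal P$ be the set of functions $r$ allowed by Assumption R. The null hypothesis is $r=0$. We write $\|r\|$ for the norm in $L^2(f\,dx\otimes\nu)$.

Let $\mathcal H$ be the space of centered functions in $L^2(\nu)$, and put $\bar g=g-\int g\,d\nu$. For $a\in\mathcal H$, the distance from $(1+a)\nu$ to $\nu$ is
$$\|a\|_{\mathcal G}=\sup_{g\in\mathcal G}|\langle a,g\rangle|.$$
Indicators of half-lines give the Kolmogorov distance. A quadratic distance $\langle a,Sa\rangle^{1/2}$, such as that of Cramér–von Mises, corresponds to $\mathcal G=\{S^{1/2}e:\|e\|\le1\}$. A single function gives a directional problem.

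For a finitely supported probability measure $\mu$ on $\mathcal G$, let $\lambda_j(\mu)$ be the eigenvalues of $\Sigma_\mu=\int\bar g\otimes\bar g\,d\mu$. These are the weights in the limit law $\sum_j\lambda_jZ_j^2$ of the Cramér–von Mises statistic $\int(n^{-1/2}\sum_i\bar g(U_i))^2d\mu(g)$. Define the *cost*
$$\kappa(\mathcal G)=\sup_\mu\Big(\sum_j\lambda_j(\mu)^{2/3}\Big)^{3/2}\in(0,\infty].\tag{2.1}$$

Two further objects are needed. A *majorant* of $\mathcal G$ is a self-adjoint Hilbert–Schmidt operator $A$ on $\mathcal H$ with $\langle a,Aa\rangle\ge\|a\|_{\mathcal G}^2$ for all $a$. A *random direction* is a random element $a$ of $\mathcal H$ taking finitely many values, each a bounded function with $\|a\|_{\mathcal G}=1$. A prime on a random element denotes an independent copy, and $\|A\|_2$ is the Hilbert–Schmidt norm.

**Theorem 2.1:** *We have*
$$\kappa(\mathcal G)=\inf_{\text{majorants}}\|A\|_2=\sup_{\text{random directions}}\big(\mathbb E\langle a,a'\rangle^2\big)^{-1/2},\tag{2.2}$$
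*and the infimum is attained when it is finite.*

This duality is of the kind used in optimal design (Kiefer, 1974). Majorants will give tests, and random directions will give least favorable alternatives.

We call $\kappa(\mathcal G)/\sup_{g\in\mathcal G}\operatorname{Var}_\nu g$ the *premium* of $\mathcal G$. Section 4 shows that it is a ratio of optimal sample sizes. Put $\kappa_0=\zeta(4/3)^{3/2}/\pi^2$, where $\zeta$ is Riemann's function.

**Proposition 2.2:** *The values in Table 2.1 hold. Moreover, for the orthants $\{u\le y\}$, $y\in\mathbb R^q$, and any $\nu$, the cost is bounded by a constant depending only on $q$.*

**Table 2.1:** Cost and premium of some distances. In the last three rows, $\nu$ is uniform on $[0,1]$.

| Distance | Cost $\kappa$ | Premium |
|---|---|---|
| One function $g$ | $\operatorname{Var}_\nu g$ | $1$ |
| $k$ orthonormal centered functions | $\sqrt k$ | $\sqrt k$ |
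| Cramér–von Mises | $1/\sqrt{90}$ | $\pi^2/\sqrt{90}\approx1.040$ |
| Anderson–Darling | $(\pi^2/3-3)^{1/2}$ | $\approx1.077$ |
| Kolmogorov | in $[\kappa_0,\ (2-2^{-1/3})\kappa_0]$ | between $2.76$ and $3.35$ |

## 3. The test statistic and its behavior under $H_0$

*Assumption K:* The kernel $K$ is bounded, measurable, supported in $[-1,1]^d$ and not almost everywhere zero. The set $\mathcal C$ is a closed cube in $(0,1)^d$. The weight $w$ is measurable and lies between two positive constants on $\mathcal C$.

*Assumption H:* $h\to0$ and $n^2h^d\to\infty$.

The kernel may change sign, so the equivalent kernels of local polynomial estimators are included. Put $K_z(x)=h^{-d}K((x-z)/h)$ and
$$b(x,x')=\int_{\mathcal C}K_z(x)K_z(x')w(z)\,dz,\qquad B_h^2=\mathbb E\,b(X_1,X_2)^2.$$
We shall see that $B_h^2\asymp h^{-d}$. The smoothed departure at $z$ is
$$r_z=\int K_z(x)\,r(x,\cdot)f(x)\,dx\in\mathcal H.$$

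Let $A\neq0$ be a positive semidefinite Hilbert–Schmidt operator on $\mathcal H$. It has a symmetric kernel $A(u,u')$, centered in each variable. With $b_{ij}=b(X_i,X_j)$ and $G_{ij}=b_{ij}A(U_i,U_j)$, define
$$T_n=\frac{\sum_{i\ne j}G_{ij}}{\|A\|_2\,\big(2\sum_{i\ne j}b_{ij}^2\big)^{1/2}},\qquad V_n=\frac{\sum_{i\ne j}G_{ij}^2}{\|A\|_2^2\sum_{i\ne j}b_{ij}^2},\tag{3.1}$$
with $0/0=0$. The corresponding population quantities are
$$Q(r)=\mathbb E\,G_{12}=\int_{\mathcal C}\langle r_z,Ar_z\rangle w(z)\,dz,\qquad \bar V_n=\frac{\mathbb E\,G_{12}^2}{\|A\|_2^2B_h^2}.$$

**Theorem 3.1:** *Under Assumptions K and H, the following hold along any sequence $(f_n,r_n)$ satisfying Assumptions X and R.*

*a) $V_n-\bar V_n\to0$ in probability.*

*b) If $\bar V_n\to1$ and $nQ(r_n)/(\sqrt2\|A\|_2B_h)\to m\in[0,\infty]$, then $T_n\to N(m,1)$ in law. For $m=\infty$, this means that $T_n\to\infty$ in probability.*

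*c) If $\|r_n\|\to0$, then $\bar V_n\to1$. If $n\|r_n\|^2/B_h\to0$, then $T_n\to N(0,1)$ in law.*

Since these statements hold along all sequences, they are uniform. As $B_h/n\to0$, we can fix $\epsilon_n\to0$ so slowly that two conditions hold:

- $\sup_{f,r}\mathbb P(|V_n-\bar V_n|>\epsilon_n/2)\to0$;
- $|\bar V_n-1|\le\epsilon_n/2$ whenever $\|r\|^2\le B_h/n$.

Let $\Phi$ be the standard normal *cdf* and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, with $0<\alpha<1$. The test is
$$\psi_{n,A}=\mathbb I\{T_n>z_{1-\alpha}\ \text{ or }\ |V_n-1|>\epsilon_n\}.\tag{3.2}$$
It has asymptotic level $\alpha$ and does not require $f$. The second clause catches alternatives that change the variance of $T_n$.

## 4. Asymptotic power

The distance from the model at bandwidth $h$ is
$$D_h(r)^2=\int_{\mathcal C}\|r_z\|_{\mathcal G}^2\,w(z)\,dz.$$
For the Cramér–von Mises distance, an equivalent kernel $K$ and $w=f^{-2}$, this is the population version of the Ducharme–Ferrigno distance, computed from the $U_i$. No smoothness is imposed on $r$.

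Fix $f$, and define the maximin power by
$$\beta_n(\rho;\mathcal G)=\sup_{\psi:\ \mathbb E_0\psi\le\alpha}\ \ \inf_{r\in\mathcal P:\ D_h(r)\ge\rho}\mathbb E_r\psi.$$
The supremum is over all tests, including randomized tests and tests that use $f$.

**Theorem 4.1:** *Suppose Assumptions X, R, G, K and H, and let $n\rho_n^2/(\sqrt2B_h)\to t\in(0,\infty)$. Then*
$$\beta_n(\rho_n;\mathcal G)\longrightarrow\Phi\Big(\frac{t}{\kappa(\mathcal G)}-z_{1-\alpha}\Big),\tag{4.1}$$
*with $t/\infty=0$. For any majorant $A$, the power of $\psi_{n,A}$ is at least $\Phi(t/\|A\|_2-z_{1-\alpha})-o(1)$, uniformly over these alternatives. In particular, a majorant of least norm attains (4.1).*

Apply (4.1) to $\mathcal G$ and to a single $g\in\mathcal G$, with the same $h$ and $\rho_n$. The best omnibus test with $n$ observations then has the same limiting maximin power as the best directional test with $n\operatorname{Var}_\nu(g)/\kappa(\mathcal G)$ observations. The premiums in Table 2.1 are therefore exact asymptotic ratios of sample sizes, and no test can lower them.

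For the Cramér–von Mises distance, the best majorant has kernel
$$A(u,u')=\tfrac13-\max(u,u')+\tfrac12(u^2+u'^2).$$
The numerator of $T_n$ is then proportional to the off-diagonal part of the Ducharme–Ferrigno statistic, written with the equivalent kernel and the $U_i$. Their choice is thus optimal for their distance, at a premium of about 4%.

The Kolmogorov distance calls for a different statistic. Subsection 7.1 gives the majorant
$$A(u,u')\propto\sum_{j\ge1}j^{-2/3}\cos(\pi ju)\cos(\pi ju'),$$
in which the weights $j^{-2/3}$ replace the Cramér–von Mises weights $j^{-2}$. This explicit test needs at most $2-2^{-1/3}<1.21$ times the optimal sample size.

## 5. The case of unknown parameters

Suppose that the residual $U(\vartheta)$ depends on a parameter. Compute $\hat\vartheta$ from $n_1$ observations, where $nh^{d/2}\ll n_1\ll n$. Apply (3.2) to the residuals $U_i(\hat\vartheta)$ of the other observations.

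*Assumption E:* With probability tending to one, the law of $(X,U(\hat\vartheta))$ given $\hat\vartheta$ is within $o(1/n)$, in total variation, of the law defined by $f$ and some $\hat r\in\mathcal P$. Under the null hypothesis, $\|\hat r\|^2=O_p(1/n_1)$.

**Corollary 5.1:** *Add Assumption E to those of Theorem 4.1, and let $A$ be a majorant. The test has asymptotic level $\alpha$. If $D_h(\hat r)\ge\rho_n$ with probability tending to one, its power is at least $\Phi(t/\|A\|_2-z_{1-\alpha})-o(1)$.*

Assumption E holds under model (1.1) in the following case: $m_\vartheta$ and $\sigma_\vartheta$ are Lipschitz in $\vartheta$ uniformly in $x$, $\sigma_\vartheta$ is bounded away from zero, $\hat\vartheta$ is $\sqrt{n_1}$-consistent and $n_1\ge\sqrt n$. Indeed, the standardized residual is then conditionally normal, with parameters uniformly within $O_p(n_1^{-1/2})$ of $(0,1)$. Conditioning it to lie in $[-\log n,\log n]$ changes its law by $o(1/n)$. On that interval, the resulting likelihood ratio is $1+O_p(n_1^{-1/2})(1+u^2)$.

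## 6. Smooth alternatives and multivariate responses

We now use the unsmoothed distance
$$D(r)^2=\int_{[0,1]^d}\|r(x,\cdot)\|_{\mathcal G}^2\,dx.$$
Fix $s,L>0$ and put $p=\lceil s\rceil-1$.

*Assumption S:* For each $g\in\mathcal G$, the function $x\mapsto\langle r(x,\cdot),g\rangle$ is $p$ times continuously differentiable. Its derivatives of order $p$ are Hölder with exponent $s-p$ and constant $L$.

Fix $\beta>0$ with $\alpha+\beta<1$. Let $n^*(\rho)$ be the least $n$ for which some test, possibly randomized, has level $\alpha$ and power at least $1-\beta$ when $D(r)\ge\rho$. These requirements apply to all $f$ and $r$ satisfying Assumptions X, R and S.

**Theorem 6.1:** *There is a constant $C$, depending only on $d,s,L,\delta,\Delta,\Lambda,\alpha,\beta$, such that for every $\nu$ and every $\mathcal G$ satisfying Assumption G,*
$$C^{-1}\kappa(\mathcal G)\le\liminf_{\rho\to0}\rho^{2+d/(2s)}n^*(\rho)\le\limsup_{\rho\to0}\rho^{2+d/(2s)}n^*(\rho)\le C\kappa(\mathcal G).$$
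*Thus the directional rate $n^{-2s/(4s+d)}$ is attainable if and only if $\kappa(\mathcal G)<\infty$.*

By Proposition 2.2, the conditional *cdf* of a response of any dimension can be tested at the directional rate, even in Kolmogorov distance.

One may ask instead that every linear combination of the residuals have the right conditional *cdf*. This leads to the half-space distance (Beran and Millar, 1986). For $v\ge1$, put
$$\Omega_v(\rho)=\begin{cases}1,&v<2,\\ \log^{3/2}(1/\rho),&v=2,\\ \rho^{-(v/2-1)\min\{1,\ d/(vs)\}},&v>2.\end{cases}$$

**Theorem 6.2:** *a) Let $\mathcal G$ be a class of indicators whose $\epsilon$-covering numbers in $L^1(\nu)$ are $O(\epsilon^{-v})$; this includes every class of VC dimension at most $v$. Then, as $\rho\to0$,*
$$n^*(\rho)=O\big(\rho^{-2-d/(2s)}\,\Omega_v(\rho)\big).$$

*b) Let $\mathcal G$ be the class of indicators of half-spaces of $\mathbb R^q$, and let $\nu$ have a Lebesgue density bounded away from zero on some ball. Then*
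$$n^*(\rho)\asymp\rho^{-2-d/(2s)}\,\Omega_q(\rho).$$

Inverting b) gives the rates announced in Section 1. For $q\ge3$ and $s>d/q$, our test uses statistics of degree higher than two, and Remark 7.4 explains why. This test is randomized and depends on $s$. It serves to identify the rate, and we make no claim about its computational cost.

## 7. Technical details

Positive constants $c,C$ may change from line to line. They never depend on $n$, $h$, $\rho$, $f$ or $r$.

### 7.1 Proofs of Theorem 2.1 and Proposition 2.2

**Proof of Theorem 2.1.** Denote the infimum and supremum in (2.2) by $\kappa_A$ and $\kappa_P$. We show that $\kappa\le\kappa_P\le\kappa_A\le\kappa$. For a random $a$, the operator $\Gamma=\mathbb E\,a\otimes a$ satisfies $\|\Gamma\|_2^2=\mathbb E\langle a,a'\rangle^2$.

Take $\mu$ with $\tau=\operatorname{tr}\Sigma_\mu^{2/3}>0$. Draw $g$ from $\mu$ and put $a=\Sigma_\mu^{-1/3}\bar g$, the inverse being taken on the range of $\Sigma_\mu$. Then $\Gamma=\Sigma_\mu^{1/3}$ and $\mathbb E\langle a,g\rangle=\tau$. Hence
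$$\frac{\mathbb E\|a\|_{\mathcal G}^2}{(\mathbb E\langle a,a'\rangle^2)^{1/2}}\ge\frac{\tau^2}{\tau^{1/2}}=\tau^{3/2}.$$
Replacing the values of $a$ by nearby bounded elements of $\mathcal H$ changes this ratio arbitrarily little. Now reweight the law of $a$ proportionally to $\|a\|^2_{\mathcal G}$ and divide $a$ by $\|a\|_{\mathcal G}$. This yields a random direction $a_0$ with
$$\mathbb E\langle a_0,a_0'\rangle^2\le\mathbb E\langle a,a'\rangle^2\big/\big(\mathbb E\|a\|_{\mathcal G}^2\big)^2.$$
So $\kappa\le\kappa_P$.

For a random direction and a majorant, $1\le\operatorname{tr}(A\Gamma)\le\|A\|_2\|\Gamma\|_2$. So $\kappa_P\le\kappa_A$.

Finally, suppose $\kappa<\infty$. Let $\mathcal G'\subset\mathcal G$ be finite and let $E$ be the span of its centered elements. On $E$, put $S=\Sigma_\mu+\epsilon I$, and choose $\mu$ on $\mathcal G'$ to maximize $\tau=\operatorname{tr}S^{2/3}$. Differentiating toward the point mass at $g\in\mathcal G'$ gives
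$$\langle\bar g,S^{-1/3}\bar g\rangle\le\operatorname{tr}(S^{-1/3}\Sigma_\mu)\le\tau.$$
By the Cauchy–Schwarz inequality, $A=\tau S^{1/3}$, extended by zero on $E^\perp$, is a majorant of $\mathcal G'$. Its norm is
$$\tau^{3/2}\le(\kappa^{2/3}+\epsilon^{2/3}\dim E)^{3/2}.$$
Let $\mathcal G'$ increase to a dense subset of $\mathcal G$, with $\epsilon^{2/3}\dim E\to0$. A weak limit point of these operators in the Hilbert–Schmidt space is a majorant of $\mathcal G$ with norm at most $\kappa$. ■

We record a consequence:
$$\|a\|_{\mathcal G}\le\sum_l\langle a,A_la\rangle^{1/2}\ \text{ for all }a\quad\Longrightarrow\quad\kappa(\mathcal G)\le\Big(\sum_l\|A_l\|_2^{1/2}\Big)^2.\tag{7.1}$$
Indeed, with $t_l=\|A_l\|_2^{1/2}$ summable, the operator $(\sum_lt_l)\sum_{l:\,t_l>0}A_l/t_l$ is a majorant.

**Proof of Proposition 2.2.** The first row follows from (2.1). For the second, take $\mu$ uniform and let $A$ be the projection onto the span of the functions.

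If $\|a\|_{\mathcal G}^2=\langle a,Sa\rangle$, a majorant satisfies $A\succeq S\succeq0$. Hence $\kappa=\|S\|_2$, while $\sup_g\operatorname{Var}_\nu g$ is the largest eigenvalue of $S$. The eigenvalues are $(\pi j)^{-2}$ and $1/(j(j+1))$ in the third and fourth rows (Anderson and Darling, 1952).

For half-lines, the largest variance is $1/4$. Let $\mu$ approach the uniform law on the endpoints. The eigenvalues tend to $(\pi j)^{-2}$, and Fatou's lemma gives $\kappa\ge\kappa_0$.

For the upper bound, use the basis $\sqrt2\cos(\pi ju)$ of $\mathcal H$. The coefficients of $g=\mathbb I\{u\le y\}$ are $\sqrt2\sin(\pi jy)/(\pi j)$. If $a$ has coefficients $a_j$, then
$$\langle a,g\rangle^2\le\Big(\pi^{-2}\sum_j\frac{1-\cos(2\pi jy)}{j^{4/3}}\Big)\sum_jj^{-2/3}a_j^2.$$
The sequence $j^{-4/3}$ is a positive mixture of the sequences $x^j$, $0<x<1$. By the formula for the Poisson kernel, $\sum_jx^j\cos(2\pi jy)$ is least at $y=1/2$. The bracket is therefore at most $\pi^{-2}(2-2^{-1/3})\zeta(4/3)$. This gives a majorant of norm $(2-2^{-1/3})\kappa_0$.

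The cost depends only on the covariances of the class and increases with the class. For orthants, Sklar's theorem thus allows us to assume that $\nu$ has uniform marginals. For $l\in\{0,1,\dots\}^q$, let $A_l=\sum_J\bar{\mathbb I}_J\otimes\bar{\mathbb I}_J$, summed over the dyadic boxes $J$ with sides $2^{-l_1},\dots,2^{-l_q}$. These boxes are disjoint and centering is a projection, so
$$\|A_l\|_2^2\le\sum_J\nu(J)^2\le2^{-\max_il_i}.$$
Up to a null set, an orthant is a disjoint union containing at most one box of each shape. Now apply (7.1). ■

### 7.2 Proof of Theorem 3.1

Put $\tilde b(z,z')=\int K_zK_{z'}f$. Both $b$ and $\tilde b$ are bounded by $Ch^{-d}$, and both vanish when their arguments are more than $2h$ apart in the sup norm. Also,
$$B_h^2=\iint_{\mathcal C^2}\tilde b(z,z')^2w(z)w(z')\,dz\,dz'.\tag{7.2}$$
For small $h$, we have $\tilde b(z,z)\ge\delta h^{-d}\int K^2$. Translation is continuous in $L^2$, so $\tilde b(z,z')\ge ch^{-d}$ when $|z-z'|\le ch$. Thus $B_h^2\asymp h^{-d}$.

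Let $\mathbf G$ be the operator with kernel $b(x,x')A(u,u')$ on $L^2(f\,dx\otimes\nu)$. It is a tensor product of positive semidefinite operators. By Schur's test applied to $b$, its operator norm is at most $C\|A\|_2$. Since $A$ is centered, $\mathbb E(G_{12}\mid W_1)=(\mathbf Gr)(W_1)$. Therefore
$$Q(r)=\langle r,\mathbf Gr\rangle\le C\|A\|_2\|r\|^2,\qquad \mathbb E(\mathbf Gr)(W_1)^2\le C\|A\|_2Q(r),\qquad\bar V_n\le\Lambda^2.\tag{7.3}$$
Note that $\|r\|^2\le\Lambda$.

We shall truncate the kernel to $A_R=A\,\mathbb I\{|A|\le R\}$. Uniformly in $f$ and $r$,
$$B_h^{-2}\,\mathbb E\big[b_{12}^2(A-A_R)(U_1,U_2)^2\big]\le\Lambda^2\|A-A_R\|_2^2,\tag{7.4}$$
and the right side tends to zero as $R\to\infty$.

*a)* The functions $b_{12}^2/B_h^2$ and $b_{12}^2A_R^2/B_h^2$ are bounded by $C_Rh^{-d}\,\mathbb I\{|X_1-X_2|_\infty\le2h\}$. Their averages over pairs thus have variance $O(n^{-1}+n^{-2}h^{-d})=o(1)$. Together with (7.4) and Markov's inequality, this proves a). It also shows that $\sum_{i\ne j}b_{ij}^2/(n^2B_h^2)\to1$ in probability.

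*b)* Hoeffding's decomposition reads
$$\sum_{i\ne j}G_{ij}=n(n-1)Q+2(n-1)\sum_i\{(\mathbf Gr)(W_i)-Q\}+\sum_{i\ne j}G^\circ_{ij},\tag{7.5}$$
where $\mathbb E(G_{12}^\circ\mid W_1)=0$. Divide by $\sqrt2\,n\|A\|_2B_h$, and put $m_n=nQ/(\sqrt2\|A\|_2B_h)$. The first term becomes $(1-1/n)m_n$. By (7.3), the second has variance $O(m_n/B_h)$, so it is $o_p(1+m_n)$. The third has variance $\bar V_n+o(1)\to1$.

To the third term we apply Proposition 3.2 of de Jong (1987). It states that such a degenerate sum, once standardized, is asymptotically normal if
$$n^{-2}\,\mathbb E(G^\circ_{12})^4+n^{-1}\,\mathbb E(G^\circ_{12}G^\circ_{13})^2+\mathbb E\,G^\circ_{12}G^\circ_{23}G^\circ_{34}G^\circ_{41}=o\big(\{\mathbb E(G_{12}^\circ)^2\}^2\big).$$
First replace $A$ by $A_R$, with $R$ large. Then $|G^\circ_{12}|\le C_R(|b_{12}|+1)$, and $\mathbb E(G^\circ_{12})^2\asymp h^{-d}$ by (7.4). The first two expectations are $O(h^{-3d})$ and $O(h^{-2d})$. The third is the trace of the fourth power of the operator with kernel $G^\circ$. This operator has bounded norm by Schur's test, so the trace is $O(h^{-d})$. The condition follows from Assumption H.

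By (7.4), truncation changes the normalized degenerate sum by an amount that is uniformly small in $L^2$. Letting $R\to\infty$ proves b).

*c)* We have
$$|(1+r(W_1))(1+r(W_2))-1|\le\Lambda(|r(W_1)|+|r(W_2)|),\qquad \mathbb E(b_{12}^2\mid X_1)\le CB_h^2.$$
Hence $|\bar V_n-1|\le CR^2\|r\|+C\|A-A_R\|_2^2$ for every $R$. This proves the first claim. The second follows from b) and (7.3). ■

### 7.3 Proofs of Theorem 4.1 and Corollary 5.1

**Power of the test.** If $A$ is a majorant, then $Q(r)\ge D_h(r)^2$. Take any sequence of alternatives with $D_h(r_n)\ge\rho_n$. Pass to a subsequence along which $\bar V_n$ converges and $m_n\to m\in[t/\|A\|_2,\infty]$.

If $\lim\bar V_n\ne1$, the second clause of (3.2) rejects with probability tending to one. Otherwise, Theorem 3.1 b) gives limiting power at least $\Phi(m-z_{1-\alpha})$. This proves the claim about $\psi_{n,A}$.

Multiplying the test by a factor tending to one makes its level at most $\alpha$. So $\liminf\beta_n$ is at least the limit in (4.1). When $\kappa=\infty$, the constant test $\alpha$ gives the same conclusion.

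**A least favorable prior.** We use well separated bumps, each with its own random position and its own random direction.

Fix $\eta>0$, a large $\ell$, and a random direction $a$. Put $\gamma^2=\mathbb E\langle a,a'\rangle^2$. Tile $\mathbb R^d$ by cubes $J$ of side $\ell h$. Let $J^\circ$ be the set of points of $J\cap\mathcal C$ farther than $h$ from the boundary of $J$. Set
$$w_J=\int_{J^\circ}w,\qquad B_J^2=\iint_{J^\circ\times J^\circ}\tilde b(z,z')^2w(z)w(z')\,dz\,dz',\qquad \tilde B^2=\sum_JB_J^2,$$
and discard the cubes with $w_J=0$.

If a pair $(z,z')$ contributes to (7.2) but not to $\tilde B^2$, then $z$ is within $3h$ of the boundary of a tile. For small $h$, such points of $\mathcal C$ have volume at most $C/\ell$. Hence $\tilde B^2\ge(1-C/\ell)B_h^2$, with $C$ free of $\ell$.

Independently for each $J$, draw three independent objects: a point $Z_J$ with density $w/w_J$ on $J^\circ$, a symmetric sign $\varepsilon_J$, and a copy $a_J$ of $a$. Put
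$$r(x,u)=\tau\sum_J\varepsilon_J\sqrt{w_J}\,K_{Z_J}(x)\,a_J(u),\qquad\tau^2=(1+\eta)\rho_n^2/\tilde B^2.$$
The bumps have disjoint supports. Since $n\tau^2\asymp h^{d/2}$ and $w_J=O(h^d)$, we have $\|r\|_\infty^2=O(n^{-1}h^{-d/2})\to0$, uniformly over the prior. Thus $r\in\mathcal P$ for large $n$.

For $z\in J^\circ$, we have $r_z=\tau\varepsilon_J\sqrt{w_J}\,\tilde b(z,Z_J)a_J$. As $\|a_J\|_{\mathcal G}=1$,
$$D_h(r)^2\ge\tau^2\sum_Jw_J\int_{J^\circ}\tilde b(z,Z_J)^2w(z)\,dz.$$
The summands are independent, nonnegative and $O(1)$, with means $B_J^2$. Since $\tilde B\to\infty$, Chebyshev's inequality shows that $D_h(r)\ge\rho_n$ with prior probability tending to one.

Let $\mathcal L_n$ be the likelihood ratio of the resulting mixture. Put
$$y_J=n\tau^2w_J\,\tilde b(Z_J,Z_J')\,\langle a_J,a_J'\rangle.$$
Then $|y_J|=O(h^{d/2})$ uniformly, and $\mathbb Ey_J^2=n^2\tau^4B_J^2\gamma^2$. Therefore
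$$\mathbb E_0\mathcal L_n^2=\mathbb E(1+\langle r,r'\rangle)^n\le\prod_J\mathbb E\cosh y_J\le\exp\{(1+o(1))\,n^2\tau^4\tilde B^2\gamma^2/2\}.$$
The limit superior of the exponent is at most $(1+\eta)^2t^2\gamma^2/(1-C/\ell)$. Put $t_0=t/\kappa$. By Theorem 2.1, for any $\epsilon>0$ we can choose $\eta$, $\ell$ and $a$ so that
$$\limsup\mathbb E_0\mathcal L_n^2\le e^{t_0^2}+\epsilon.\tag{7.6}$$

**From the second moment to the power.** Let $\psi$ be any test of level $\alpha$. Its least power is at most $\mathbb E_0\psi\mathcal L_n+o(1)$. If $\kappa=\infty$, (7.6) bounds this by $\alpha+\sqrt\epsilon+o(1)$, which suffices.

If $\kappa<\infty$, we show that the statistic already accounts for the whole second moment. Moitra and Wein (2023) use a related argument. Build $T_n$ from a majorant of least norm, let $Z\sim N(0,1)$, and put
$$\phi(y)=\min\{e^{t_0y-t_0^2/2},R\}.$$
This function is bounded, continuous and nondecreasing. On the support of the prior, $\bar V_n\to1$ uniformly. Theorem 3.1 b) therefore gives
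$$\liminf\mathbb E_0\mathcal L_n\phi(T_n)\ge\mathbb E\phi(Z+t_0).$$
It follows that
$$\limsup\mathbb E_0(\mathcal L_n-\phi(T_n))^2\le e^{t_0^2}+\epsilon-2\,\mathbb E\phi(Z+t_0)+\mathbb E\phi(Z)^2.$$
Both expectations on the right tend to $e^{t_0^2}$ as $R\to\infty$. So the right side is at most $2\epsilon$ for large $R$. With $c_0=\exp(t_0z_{1-\alpha}-t_0^2/2)$, we obtain, uniformly in $\psi$,
$$\mathbb E_0\psi\mathcal L_n\le c_0\alpha+\mathbb E_0(\phi(T_n)-c_0)_++\sqrt{2\epsilon}+o(1).$$
The limit of the first two terms is at most
$$c_0\alpha+\mathbb E\big(e^{t_0Z-t_0^2/2}-c_0\big)_+=\Phi(t_0-z_{1-\alpha}).$$
Letting $\epsilon\to0$ completes the proof. ■

**Proof of Corollary 5.1.** Condition on $\hat\vartheta$. Replacing the law of the residuals by the one defined by $\hat r$ changes rejection probabilities by $o(1)$. Under the null hypothesis, $n\|\hat r\|^2/B_h=O_p(nh^{d/2}/n_1)=o_p(1)$. Theorem 3.1 c) and the choice of $\epsilon_n$ then give the level. The power bound of Theorem 4.1 is uniform and $n-n_1\sim n$, which gives the second claim. ■

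### 7.4 Proof of Theorem 6.1

In this subsection, constants do not depend on $\nu$ or $\mathcal G$.

Divide $[0,1]^d$ into $M=N^d$ equal cells. Let $\varphi_1,\dots,\varphi_I$ be an orthonormal basis, in $L^2(dx)$, of the piecewise polynomials of degree at most $p$. Each $\varphi_i$ is chosen to be supported in one cell, and $I\asymp M$. Put
$$\theta_i=\int\varphi_i(x)\,r(x,\cdot)f(x)\,dx\in\mathcal H,\qquad\text{so that}\quad\|\theta_i\|_\infty\le\Delta\Lambda M^{-1/2}.$$
The next lemma avoids any smoothness condition on $f$. It uses the coercivity argument that Aronow and Lopatto (2026) apply to scalar regression.

**Lemma 7.1:** *Under Assumption S, $D(r)^2\le C\sum_i\|\theta_i\|_{\mathcal G}^2+CN^{-2s}$.*

**Proof.** Fix a cell $J$ and $g\in\mathcal G$, and let $u(x)=\langle r(x,\cdot),g\rangle$. A Taylor polynomial $P$ satisfies $|u-P|\le CN^{-s}$ on $J$. With norms in $L^2(J)$ and sums over the indices attached to $J$,
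$$\|P\|\Big(\sum_i\langle\theta_i,g\rangle^2\Big)^{1/2}\ge\int_JPuf\ge\delta\|P\|^2-CN^{-s}M^{-1/2}\|P\|.$$
Since $\sup_J|P|\le C\sqrt M\|P\|$, we get
$$\sup_Ju^2\le CM\sum_i\|\theta_i\|^2_{\mathcal G}+CN^{-2s}.$$
Take the supremum over $g$, integrate over $J$ and sum over the cells. ■

Choose $N=\lceil C\rho^{-1/s}\rceil$ with $C$ large. Then $M\asymp\rho^{-d/s}$, and
$$D(r)\ge\rho\quad\Longrightarrow\quad\sum_i\|\theta_i\|_{\mathcal G}^2\ge c\rho^2.\tag{7.7}$$

Suppose $\kappa<\infty$ and let $A$ be a majorant of least norm. Form the $G_{ij}$ with $b(x,x')=\sum_i\varphi_i(x)\varphi_i(x')$. This kernel is bounded by $CM$ and vanishes across cells. The average of the $G_{ij}$ over pairs has mean $Q=\sum_i\langle\theta_i,A\theta_i\rangle$, which is zero under $H_0$. As in (7.3) and (7.5), its variance is at most $C\kappa Q/n+C\kappa^2M/n^2$.

By Chebyshev's inequality, thresholding this average gives a test of level $\alpha/2$ whose power is at least $1-\beta$ whenever
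$$\sum_i\|\theta_i\|^2_{\mathcal G}\ge C\kappa(\mathcal G)\sqrt M/n.\tag{7.8}$$
With (7.7), this proves the upper bound. The lower bound uses the classical mixture method (Ingster and Suslina, 2003).

**Lemma 7.2:** *There are constants $C_1,c$ such that the following holds for small $\rho$, with $M_\rho=\rho^{-d/s}$. Let $a$ be a random element of $\mathcal H$ with $\|a\|_\infty\le1$, $\|a\|_{\mathcal G}\ge C_1\rho$ and $\|a\|^2\le\varsigma$ almost surely. Then*
$$n^*(\rho)\ge c\min\Big\{\big(M_\rho/\mathbb E\langle a,a'\rangle^2\big)^{1/2},\ M_\rho/\varsigma\Big\}.$$

**Proof.** Fix a smooth $\chi\neq0$ supported in $(0,1)^d$, with $0\le\chi\le1$, and let $C_1=(\int\chi^2)^{-1/2}$. By shrinking $a$, we may assume that $\|a\|_{\mathcal G}=C_1\rho$. Take $f=1$, $N=\lfloor c\rho^{-1/s}\rfloor$ and $M=N^d$. With independent signs and copies of $a$, put
$$r(x,u)=\sum_{j\in\{0,\dots,N-1\}^d}\varepsilon_j\,\chi(Nx-j)\,a_j(u).$$
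Then $r\in\mathcal P$ and $D(r)=\rho$. The Hölder constants in Assumption S are at most $C\rho N^s$, which is at most $L$ for small $c$.

If $n\varsigma\le M$, the inequality $\cosh y\le1+y^2$ on $[-1,1]$ gives
$$\mathbb E_0\mathcal L_n^2\le\{\mathbb E\cosh(n\langle a,a'\rangle/M)\}^M\le\exp\{n^2\,\mathbb E\langle a,a'\rangle^2/M\}.$$
A test with the required errors forces $\mathbb E_0\mathcal L_n^2\ge1+(1-\alpha-\beta)^2$. ■

Apply the lemma to $C_1\rho a_0$, where $a_0$ is a fixed random direction. As $\rho\to0$, its conditions hold and the first term of the minimum becomes the smaller one. Thus
$$\liminf\rho^{2+d/(2s)}n^*(\rho)\ge c\,(\mathbb E\langle a_0,a_0'\rangle^2)^{-1/2}.$$
Theorem 2.1 finishes the proof of Theorem 6.1. ■

### 7.5 Proof of Theorem 6.2 a)

We first turn a polynomial in the departure into a test. Added Gaussian noise provides a small-ball bound, in the spirit of Carbery and Wright (2001). This removes the need to bound the variance of the statistic under the alternative.

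**Lemma 7.3:** *Let $E$ be a finite-dimensional subspace of $L^2(dx)\otimes\mathcal H$, and let $\theta$ be the projection of $fr$ onto $E$. Let $F\in E^{\otimes2k}$ be nonzero, $n\ge2k$ and $0<\alpha'<1$. There is a randomized test of level $\alpha'$ whose power is at least $1-\beta$ whenever*
$$|\langle F,\theta^{\otimes2k}\rangle|\ge C\alpha'^{-1/2}n^{-k}\|F\|.$$
*The constant $C$ depends only on $k,\beta,\Delta,\Lambda$.*

**Proof.** Let $\xi$ be centered with variance at most $\sigma^2$, and let $Z\sim N(0,\sigma^2)$ be independent of $\xi$. We claim that
$$\mathbb E|y+\xi+Z|^{-1/2}\le7|y|^{-1/2},\tag{7.9}$$
where $0^{-1/2}=\infty$. By scaling, we may take $y=1$ and $\sigma>0$. The event $|\xi+Z|\le1/2$ contributes at most $\sqrt2$, and its complement has probability at most $8\sigma^2$. The bound on the normal density gives $\mathbb E|1+\xi+Z|^{-2/3}\le4\sigma^{-2/3}$. By Hölder's inequality, the complement contributes at most $4^{3/4}8^{1/4}<5$. This proves (7.9).

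Define $\Xi(W)\in E$ by $\langle\Xi(W),\varphi\rangle=\varphi(W)$ for $\varphi\in E$. It has mean $\theta$ and covariance at most $\Delta\Lambda$ times the identity. Form $2k$ disjoint groups of $n'=\lfloor n/(2k)\rfloor$ observations. Let $Z_j$ be the average of $\Xi$ over group $j$, plus an independent centered Gaussian vector in $E$ with covariance $\Delta\Lambda/n'$ times the identity. Put
$$S=\langle F,Z_1\otimes\dots\otimes Z_{2k}\rangle.$$

Under $H_0$, $\mathbb ES^2\le(2\Delta\Lambda/n')^{2k}\|F\|^2$. So rejecting when $|S|>\alpha'^{-1/2}(2\Delta\Lambda/n')^k\|F\|$ gives level $\alpha'$.

Under an alternative, apply (7.9) to one factor at a time, conditionally on the others. This gives
$$\mathbb E|S|^{-1/2}\le7^{2k}|\langle F,\theta^{\otimes2k}\rangle|^{-1/2}.$$
Markov's inequality now bounds the probability of acceptance. ■

**Proof of a).** For $l\ge0$, choose a $2^{-l}$-net $\mathcal G_l\subset\mathcal G$ in $L^1(\nu)$ with at most $C2^{lv}$ elements. Put $\mathcal E_0=\mathcal G_0$. For $l\ge1$, let $\mathcal E_l$ consist of the differences between each element of $\mathcal G_l$ and a nearest element of $\mathcal G_{l-1}$. Then $|\mathcal E_l|\le C2^{lv}$, and $\|\bar e\|^2\le2^{1-l}$ for $e\in\mathcal E_l$.

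Let $P_{l,k}$ be the orthogonal projection of $\mathcal H^{\otimes k}$ onto the span of $\{\bar e^{\otimes k}:e\in\mathcal E_l\}$. Its rank is at most $C2^{lv}$ whatever $k$, and
$$\|P_{l,k}\,a^{\otimes k}\|^2\ge\big(2^{l-1}\|a\|^2_{\mathcal E_l}\big)^k.\tag{7.10}$$
Tensor powers are used here as in Welch (1974).

*Coarse levels.* By (7.10), $A_l=2^{1-l}P_{l,1}$ is a majorant of $\mathcal E_l$, and $\|A_l\|_2\le C2^{l(v/2-1)}$. There are three cases.

- If $v<2$, (7.1) gives $\kappa(\mathcal G)<\infty$, and Theorem 6.1 concludes.
- If $v>2$, (7.1) gives $\kappa(\mathcal G_j)\le C2^{j(v/2-1)}$.
- If $v=2$, the operator $(j+1)\sum_{l\le j}A_l$ is a majorant of $\mathcal G_j$. Since
$$\Big\|\sum_{l\le j}A_l\Big\|_2^2\le C\sum_{l,l'\le j}2^{-l-l'}4^{\min(l,l')}\le C(j+1),$$
we get $\kappa(\mathcal G_j)\le C(j+1)^{3/2}$.

Now let $v\ge2$, with $M$ and the $\theta_i$ as in (7.7). Choose $l_1$ so that $2^{-l_1}\asymp\rho$ is a sufficiently small multiple of $\rho$. Put
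$$l_0=\min\{l_1,\lfloor v^{-1}\log_2M\rfloor\},\qquad R=2^{l_0}\asymp\rho^{-\min\{1,\,d/(vs)\}}.$$
Then $\kappa(\mathcal G_{l_0})\le C\Omega_v(\rho)$.

Set $d_*^2=\sum_i\|\theta_i\|^2_{\mathcal G_{l_0}}$ and $d_l^2=\sum_i\|\theta_i\|^2_{\mathcal E_l}$. Replacing $\mathcal G$ by $\mathcal G_{l_1}$ changes each $\|\theta_i\|_{\mathcal G}$ by at most $\Delta\Lambda M^{-1/2}2^{-l_1}$. So (7.7) and Minkowski's inequality give, under the alternative,
$$d_*+\sum_{l_0<l\le l_1}d_l\ge c\rho.\tag{7.11}$$
By (7.8), the quadratic test for $\mathcal G_{l_0}$ has level $\alpha/2$, and its power is at least $1-\beta$ unless
$$d_*^2\le C\sqrt M\,\Omega_v(\rho)/n.\tag{7.12}$$

*Fine levels.* These occur only if $l_0<l_1$. In that case $R^v\le M\le(2R)^v$, so $M/R\le C\sqrt M\,\Omega_v(\rho)$. Put $k=\lceil v\rceil$ and
$$Q_l=\sum_i\|P_{l,k}\,\theta_i^{\otimes k}\|^2.$$
By (7.10) and Jensen's inequality, $Q_l\ge I^{1-k}(2^{l-1}d_l^2)^k$.

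Let $E$ be the span of the $\varphi_i\otimes\bar e$, $e\in\mathcal E_l$, and let $(t_j)$ be an orthonormal basis of the range of $P_{l,k}$. After reordering tensor factors,
$$Q_l=\langle F,\theta^{\otimes2k}\rangle,\qquad F=\sum_{i,j}(\varphi_i^{\otimes k}\otimes t_j)^{\otimes2},\qquad\|F\|^2\le CM2^{lv}.$$
Levels with $F=0$ have $d_l=0$ and may be ignored. For the others, apply Lemma 7.3 at level $\alpha_l=\alpha/(4(l-l_0)^2)$. The resulting test has power at least $1-\beta$ unless
$$d_l^2\le C\alpha_l^{-1/(2k)}\,\frac Mn\,2^{-l}\Big(\frac{2^{lv}}M\Big)^{1/(2k)}\le C(l-l_0)\,2^{-(l-l_0)/2}\frac M{nR}.\tag{7.13}$$

Reject $H_0$ when any of these tests rejects. The total level is at most $\alpha$. If (7.12) and all the inequalities (7.13) hold, then (7.11) yields $\rho^2\le C\sqrt M\,\Omega_v(\rho)/n$. This is impossible once $n$ exceeds a large multiple of $\rho^{-2-d/(2s)}\Omega_v(\rho)$.

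Finally, a class of VC dimension $v$ has $\epsilon$-packing numbers in $L^1(\nu)$ at most $e(v+1)(2e/\epsilon)^v$ (Haussler, 1995). It therefore satisfies the hypothesis. ■

### 7.6 Proof of Theorem 6.2 b)

The half-spaces form the union of $2q$ families
$$\{\pm u_i\le\text{an affine function of the other coordinates}\}.$$
The positivity sets of a $q$-dimensional affine space of functions have VC dimension $q$ (Wenocur and Dudley, 1981). Part a) with $v=q$ thus gives the upper bound. For $q=1$, the lower bound follows from Theorem 6.1.

Let $q\ge2$. We perturb $\nu$ near a random hyperplane and bound the covariance by a Fourier computation, of the type used in geometric discrepancy (Matoušek, 1999).

After an affine change of variables, the density $p_\nu$ of $\nu$ is at least $c$ on the unit ball. Let $\chi_0$ be smooth and supported in that ball, with $0\le\chi_0\le1$ and $\chi_0=1$ on the ball of radius $1/2$. Write $\chi_i=\partial\chi_0/\partial u_i$.

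Take $R=c\min\{M_\rho^{1/q},1/\rho\}$ with $c$ small, and $\rho$ so small that $R\ge2$. Put $R_0=1$ if $q=2$, and $R_0=R/2$ if $q\ge3$. Define
$$\Psi(y)=\eta\int_{R_0}^R\cos(\xi y)\frac{d\xi}\xi,\qquad\eta=\frac{C_2\,\rho}{\log(R/R_0)}.$$
The Fourier transforms of $\Psi$ and of its derivative $\dot\Psi$ vanish outside $R_0\le|\xi|\le R$ and are bounded by $\pi\eta$.

Draw $\omega$ uniformly on the unit sphere and, independently, $y_0$ uniformly on $[-1/4,1/4]$. With $\partial_\omega$ the derivative in direction $\omega$, put
$$\tilde a(u)=\partial_\omega\{\chi_0(u)\Psi(\omega\cdot u-y_0)\}=\chi_0(u)\dot\Psi(\omega\cdot u-y_0)+\sum_{i=1}^q\omega_i\chi_i(u)\Psi(\omega\cdot u-y_0).$$
Let $a=\tilde a/p_\nu$ on the ball and $a=0$ elsewhere. Then $a\in\mathcal H$. Integrating along $\omega$ gives
$$\int_{\omega\cdot u\le y_0}a\,d\nu=\Psi(0)\int_{\omega\cdot u=y_0}\chi_0\ \ge\ C_1\rho$$
for a suitable $C_2$. Also, $\|a\|_\infty\le C\eta R\le1$ by the choice of $R$. Plancherel's identity gives $\|a\|^2\le C\eta^2R$.

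It remains to bound $\mathbb E\langle a,a'\rangle^2$. Let $\Gamma=\mathbb E\,\tilde a\otimes\tilde a$ on $L^2(du)$. Multiplication by $p_\nu^{-1/2}$ is bounded on the ball, so
$$\mathbb E\langle a,a'\rangle^2=\|p_\nu^{-1/2}\,\Gamma\,p_\nu^{-1/2}\|_2^2\le C\|\Gamma\|_2^2.$$

Take a real $F\in L^2(du)$. As a function of $y_0$, the integral $\int\chi_iF\,\Psi(\omega\cdot u-y_0)\,du$ has a Fourier transform of modulus $|\widehat{\chi_iF}(\xi\omega)|\,|\hat\Psi(\xi)|$. The same holds with $\dot\Psi$. Extend the integral over $y_0$ to $\mathbb R$, apply Plancherel's identity, and use polar coordinates $\zeta=\xi\omega$. This gives
$$\langle F,\Gamma F\rangle\le C\eta^2\sum_{i=0}^q\int_{R_0\le|\zeta|\le R}|\widehat{\chi_iF}(\zeta)|^2\,|\zeta|^{1-q}\,d\zeta.$$
Thus $0\preceq\Gamma\preceq C\eta^2\sum_i\chi_i\mathbf M\chi_i$, where $\mathbf M$ is the Fourier multiplier with symbol $|\zeta|^{1-q}\,\mathbb I\{R_0\le|\zeta|\le R\}$. The Hilbert–Schmidt norm of $\chi_i\mathbf M\chi_i$ is at most a constant times the $L^2$ norm of this symbol. Therefore
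$$\mathbb E\langle a,a'\rangle^2\le C\eta^4\int_{R_0}^R\xi^{1-q}d\xi\le C\rho^4\times\begin{cases}(\log R)^{-3},&q=2,\\ R^{2-q},&q\ge3.\end{cases}\tag{7.14}$$

The first term of the minimum in Lemma 7.2 is thus at least $c\rho^{-2}M_\rho^{1/2}\,\Omega_q(\rho)$. Since $R^q\le M_\rho$, the second is at least $c\eta^{-2}M_\rho^{1/2}R^{q/2-1}$, which is of no smaller order. ■

**Remark 7.4:** Let $q\ge3$ and $s>d/q$, and repeat the construction with $R=c/\rho$. The prior of Lemma 7.2 is still supported on alternatives with $D(r)=\rho$. By (7.14), it satisfies
$$\|\mathbb E\,r\otimes r\|_2\le C\rho^{1+q/2+d/(2s)}.$$
Consider any second-order $U$-statistic whose kernel is square integrable and degenerate under $H_0$. Its prior mean, in units of its null standard deviation, is at most $n\|\mathbb E\,r\otimes r\|_2$ in absolute value. This tends to zero when $n\asymp n^*(\rho)$. At the optimal sample size, therefore, no such statistic has a mean shift bounded below by a positive constant over the alternatives.
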